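\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\PN}{$\mathcal{P}_N$}
\newcommand{\PIN}{$\mathcal{P}_\infty$}
\allowdisplaybreaks

\begin{document}

\title{Risk-Sensitive Decentralized Teams of Coupled Diffusions, their Mean-Field Limits and the Exact Worst-Case Loss of Symmetric Policies under Additive Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exchangeable teams of $N$ decision makers (DMs) whose states are nondegenerate diffusions, with drifts and costs coupled through a Hilbert-space-valued average of states and actions. Each DM observes only its own state. The criterion is the exponential risk measure, with parameter $\theta\neq0$, of the total cost over a horizon $T$. For bounded measurable drifts and costs that are Lipschitz in the average, we prove the following. i) Uniformly over decentralized policies, the cost per DM is within $O(N^{-1/2})$ of an explicit functional of the empirical distribution of the DMs' \emph{policies}. The optimal cost converges, and for $\theta>0$ its limit is a min--max problem over distributions of policies. Using only $K\geq 2$ distinct policies loses $O(K^{-1/2}\log K)$, uniformly in $N$. ii) Symmetric policies are asymptotically optimal for $\theta<0$, and for small $\theta>0$ if the dependence on the average is also smooth. iii) Suppose that $\theta>0$, the noise is standard, the interaction is through states only, and the actions enter the drift additively, lie in a compact convex set and have a continuous convex cost $L$. Then the supremum, over such teams, of the limiting loss of symmetric policies equals $T$ times the largest gap between $L(u)-|u|^2/(2\theta)$ and its convex envelope. Thus symmetric policies are asymptotically optimal throughout this class only when they already lose nothing at every finite $N$. In dimension $d$, exponentially many distinct policies can be needed to remove a fixed fraction of the worst-case loss.
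\end{abstract}

\section{Introduction}

A stochastic team consists of decision makers (DMs) who share one objective and act on different information. When the DMs are numerous and exchangeable, it is customary to give them all the same policy and to replace the team by a McKean--Vlasov control problem for a representative DM. This is a restriction on policies, and one would like to know when it is harmless.

For expected costs over a finite horizon, the known answers are positive. Centralized problems converge to McKean--Vlasov control \cite{Lac17}. For decentralized teams, Sanjari, Saldi and Y\"uksel derive the asymptotic optimality of symmetric, independently randomized policies without convexity, in discrete time \cite{SSY23} and in continuous time \cite{SSY24}. For coupled dynamics, \cite[Assumption 6]{SSY24} requires the likelihood ratio between the coupled system and a decoupled one to tend to one. Quantitative results are available for convex teams \cite{JL23} and for teams with a common hidden state \cite{BK26}. Teams made of several exchangeable clusters are treated in \cite{BSSBY26}. The picture that emerges is that convexity gives symmetry at finite $N$, and that a large population gives it approximately even without convexity.

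An expected cost ignores rare events in which the whole population moves in the wrong direction. The classical way to account for them is an exponential criterion, used for teams in \cite{KSM82}. We apply it to the \emph{total} cost of the team. With this scaling, a team without interactions splits into $N$ ordinary risk-sensitive problems with the same risk parameter. If the average cost is put in the exponent instead, the effect of risk disappears as $N\to\infty$; see the discussion in \cite{DL26}. The methods of \cite{SSY23,SSY24} do not reach our scaling. De Finetti approximations describe a few DMs at a time, whereas the cost is now determined by events of probability $e^{-cN}$. On these events the likelihood ratio is itself exponential in $N$.

Risk-sensitive mean-field games \cite{TZB14,SBR20} exponentiate the cost of a single player, which is a different regime. Many-agent limits of risk-sensitive cooperative problems are studied in \cite{DLR19}, for finite state spaces and a centralized controller. The closest antecedent of our structural results is due to Tsitsiklis \cite{Tsi88}. He showed that the best error exponent in static decentralized detection with $M$ hypotheses is obtained by splitting the sensors into at most $M(M-1)/2$ groups, whose sizes solve a min--max problem. We are not aware of a corresponding theory for nonlinear dynamic teams with coupled states.

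For a fixed system of interacting diffusions, exponential costs are governed by large deviation principles \cite{DG87,BDF12}, including quenched ones for heterogeneous particles \cite{Luc17}. Convergence rates for centralized mean-field control \cite{DDJ24,Mun26} are closely related, but concern identical particles with regular Markovian data. To optimize over decentralized policies we need an estimate that is uniform over drifts that are merely measurable, depend on the path, differ between DMs and change with $N$. Our proof combines the entropy chain rule, as used by Dupuis and Ellis \cite{DE97}, with a comparison to a system in which each DM interacts only with its predecessors in a \emph{random} order. Sequential systems with a fixed order were studied in \cite{DJL23}.

The teams we consider have the dynamics
\begin{equation}\label{eq:dyn}
dX^i_t=b_t(X^i_t,U^i_t,m^N_t)\,dt+\sigma_t(X^i_t)\,dW^i_t,\qquad
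m^N_t=\frac1N\sum_{j=1}^N\varphi_t(X^j_t,U^j_t),
\end{equation}
and minimize
\begin{equation}\label{eq:cost}
J_N=\frac1{\theta N}\log\E\exp\Big(\theta\sum_{i=1}^N\int_{[0,T]}c_t(X^i_t,U^i_t,m^N_t)\,\tau(dt)\Big),
\qquad \tau(dt):=dt+\delta_T(dt).
\end{equation}
The atom of $\tau$ accounts for a terminal cost. The team is risk-averse if $\theta>0$ and risk-seeking if $\theta<0$. We call each distinct policy used in a team a \emph{role}. For bounded coefficients that are Lipschitz in $m$ (Assumption \ref{a:1}), our contributions are as follows.

\begin{enumerate}
\item In Theorem \ref{t:1}, we show that $J_N$ is within $CN^{-1/2}$ of a functional $J_\infty$ of the empirical distribution of roles, for all decentralized policies. In Theorem \ref{t:2}, we identify the limit of the optimal cost and bound the loss from using $K$ roles. Neither convexity nor a condition on the likelihood ratio is needed.
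\item In Theorem \ref{t:3}, we show that one role is asymptotically enough if $\theta<0$. The same holds for small $\theta>0$ if the coefficients are smooth in $m$.
\item In Theorem \ref{t:4}, our main structural result, we consider $\theta>0$, standard noise, interaction through states, and additive controls in a compact convex set with a continuous convex cost $L$. We compute the worst-case limiting loss of symmetric policies exactly. It vanishes if and only if $L(u)-|u|^2/(2\theta)$ is convex, and then there is no loss at any $N$. For this class, a large population does not make up for a lack of convexity.
\item In Theorem \ref{t:5}, for quadratic $L$ on the cube $[-1,1]^d$, we show that $e^{o(d)}$ roles have asymptotically the same worst-case loss as one role.
\end{enumerate}

The table summarizes the results on symmetry. The number $\Delta$, defined in \eqref{eq:Delta}, is the largest gap between $L(u)-|u|^2/(2\theta)$ and its convex envelope.

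\begin{center}
\begin{tabular}{l|l|l}
Regime & Assumptions & Loss of symmetric policies, per DM\\ \hline
$\theta<0$ & \ref{a:1} & $O(N^{-1/2})$\\
$0<\theta\le\theta_0$ & \ref{a:1}, \ref{a:2} & $O(N^{-1/2})$\\
$\theta>0$, $\Delta=0$ & \ref{a:1}, \ref{a:3} & zero for every $N$\\
$\theta>0$, $\Delta>0$ & \ref{a:1}, \ref{a:3} & worst-case limit exactly $T\Delta$
\end{tabular}
\end{center}

\section{Risk-Sensitive Teams \PN\ and \PIN}

\subsection{$N$-DM Continuous-Time Teams \PN}

The state space is $\R^d$ and the action space $\U$ is Polish. The initial states are i.i.d.\ with law $\mu_0$ and are independent of the independent Wiener processes $W^i$. Let $\mathbb H$ be a separable Hilbert space, let $B\ge1$, and let $\mathbb B\subset\mathbb H$ be the closed ball of radius $B$ about the origin.

\begin{assumption}\label{a:1}
All coefficients are Borel, and the following hold.
\begin{itemize}
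\item[(i)] The matrix $\sigma_t(x)$ is invertible. It is Lipschitz in $x$ uniformly in $t$, and $\sup_t|\sigma_t(0)|<\infty$.
\item[(ii)] The statistic $\varphi$ takes values in $\mathbb B$.
\item[(iii)] The functions $\beta:=\sigma^{-1}b$ and $c$ are bounded by $B$, and are $B$-Lipschitz in $m\in\mathbb B$.
\end{itemize}
\end{assumption}

No continuity in $(t,x,u)$ is required of $\beta$, $c$ or $\varphi$. Taking $\mathbb H=\R^n$ gives interaction through finitely many averages. Taking a reproducing kernel Hilbert space gives interaction through the whole empirical measure, Lipschitz in the kernel metric.

Let $\Omega=[0,1]\times\mathcal C([0,T];\R^d)$, with points $\omega=(\zeta,X)$ and filtration $\mathcal F_t=\sigma(\zeta,X_s:s\le t)$. The coordinate $\zeta$ is a private random seed.

\begin{definition}[Admissible policies]
A policy is a progressively measurable map $\gamma:[0,T]\times\Omega\to\U$. Under a profile $\gamma^{1:N}$, DM$^i$ uses $U^i_t=\gamma^i_t(\zeta^i,X^i)$, where the seeds are independent and uniform. The action at time $T$ is set to a fixed point of $\U$. The profile is \emph{symmetric} if $\gamma^1=\dots=\gamma^N$.
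\end{definition}

Let $R$ be the law on $\Omega$ under which $\zeta$ is uniform and independent of the solution of $dX_t=\sigma_t(X_t)dY_t$, $X_0\sim\mu_0$, with $Y$ a Wiener process. The law of the team is the weak solution of \eqref{eq:dyn} whose density with respect to $R^{\otimes N}$ is
\begin{equation}\label{eq:gir}
\prod_{i=1}^N\exp\Big(\int_0^T\beta^i_t\cdot dY^i_t-\frac12\int_0^T|\beta^i_t|^2dt\Big),
\qquad \beta^i_t=\beta_t(X^i_t,U^i_t,m^N_t).
\end{equation}
Problem \PN\ is to minimize $J_N(\gamma^{1:N})$ in \eqref{eq:cost}. For $K\in\mathbb N\cup\{\infty\}$, let $V^K_N$ be the infimum over profiles with at most $K$ roles. Thus $V^1_N$ is the best symmetric cost and $V_N:=V^\infty_N$ is the optimal cost. Our statements on optimality concern these infima; we do not claim that they are attained.

Common randomness changes none of these values, because $e^{\theta NJ_N}$ is affine under a random choice of the profile. Also, permuting the DMs at random makes any profile exchangeable at no cost. So $V^1_N-V_N$ is the gap between conditionally i.i.d.\ policies and finitely exchangeable ones.

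\subsection{The Limit Problem \PIN}

Let $\mathcal H=L^2(\tau;\mathbb H)$, with norm $\|\cdot\|$. A \emph{flow} is an element of $\mathcal H$ with values in $\mathbb B$. For a policy $\gamma$ and a flow $m$, put
\[
\Phi^\gamma(\omega):=\big(\varphi_t(X_t,\gamma_t(\omega))\big)_{t\in[0,T]},\qquad
S^\gamma(\omega,m):=\int c_t(X_t,\gamma_t(\omega),m_t)\,\tau(dt).
\]
Let $P^{\gamma,m}$ be the law on $\Omega$ of one DM that uses $\gamma$ when $m^N$ is replaced by $m$ in \eqref{eq:dyn}. We write $H(\cdot|\cdot)$ for relative entropy.

\begin{definition}[Role distributions and their cost]
A role distribution is a finitely supported probability measure $\rho=\sum_k\lambda_k\delta_{\gamma^k}$ on policies. For a flow $m$ and a tuple $Q=(Q_k)_k$ of probability measures on $\Omega$, let
\[
F_\rho(Q,m):=\sum_k\lambda_k\Big(\theta\,\E^{Q_k}S^{\gamma^k}(\cdot,m)-H(Q_k|P^{\gamma^k,m})\Big),\qquad
m(Q):=\sum_k\lambda_k\E^{Q_k}\Phi^{\gamma^k}.
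\]
The cost of $\rho$ is
\begin{equation}\label{eq:Jinf}
J_\infty(\rho):=\frac1\theta\sup_QF_\rho(Q,m(Q)).
\end{equation}
\end{definition}

Listing an atom several times does not change \eqref{eq:Jinf}, since entropy is convex. Problem \PIN\ is to minimize $J_\infty$. Let $V^K_\infty$ be the infimum over $\rho$ with at most $K$ atoms, and put $V_\infty:=V^\infty_\infty$.

For $\theta>0$, \PIN\ is a game in which the team moves first. An adversary then adds a drift $\sigma v$ to each role, at the running price $|v|^2/(2\theta)$, and the mean field changes accordingly. The adversary can also bias the initial states and the private seeds, at an entropy price. It cannot change the proportions $\lambda_k$. This is why assigning roles can be better than drawing them privately.

\section{Convergence of \PN\ to \PIN\ and Near Optimality of Finitely Many Roles}

This section answers two questions.
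\begin{itemize}
\item[\bf Q1)] \emph{Does \PIN\ describe large teams when no symmetry or regularity is imposed on the policies?}
\item[\bf Q2)] \emph{Is a number of roles that does not grow with $N$ nearly optimal?}
\end{itemize}
The first theorem is proved in Appendix \ref{app:1}.

\begin{theorem}\label{t:1}
Let Assumption \ref{a:1} hold and let $\theta\ne0$. There is $C=C(B,T,\theta)$ such that, for every $N$ and every profile $\gamma^{1:N}$,
\[
\Big|J_N(\gamma^{1:N})-J_\infty\Big(\frac1N\sum_{i=1}^N\delta_{\gamma^i}\Big)\Big|\le\frac C{\sqrt N}.
\]
\end{theorem}

We describe the idea. By the Gibbs variational formula, $\theta NJ_N$ is a supremum over all laws on $\Omega^N$, whereas \eqref{eq:Jinf} uses only product laws. The chain rule would reduce the former to the latter if the DMs were independent. We therefore order the DMs at random and replace $m^N$, in the drift of the $n$th DM, by the average over its predecessors. Whatever the trajectories are, the error is of order $n^{-1/2}$, and these errors add up to $O(\sqrt N)$. In the modified system the chain rule applies exactly.

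\begin{remark}
The order $N^{-1/2}$ cannot be improved with a constant that depends only on $(B,T,\theta)$. Take $\theta>0$, $d=1$, $b=0$, $\sigma=1$ and no running cost. Let $\varphi_T$ map $4N$ equally likely intervals for $X_T$ to orthonormal vectors, and let $c_T=-|m|$. Then $|m^N_T|\ge N^{-1/2}$ always, so $J_N\le-N^{-1/2}$. The choice $Q_k=R$ gives $J_\infty\ge-\frac12N^{-1/2}$. For $\theta<0$, change the sign of $c_T$.
\end{remark}

The limit can be expressed through exponential costs of a single DM. For a flow $m$ and $g\in\mathcal H$, define
\[
\Lambda_\gamma(m,g):=\log\E^{P^{\gamma,m}}\exp\big(\theta S^\gamma(\cdot,m)+\langle g,\Phi^\gamma-m\rangle\big).
\]
The next theorem is proved in Appendix \ref{app:2}.

\begin{theorem}\label{t:2}
Let Assumption \ref{a:1} hold and let $\theta\neq0$. With $C=C(B,T,\theta)$:
\begin{itemize}
\item[(i)] For every $\rho$, $\theta J_\infty(\rho)=\sup_m\inf_g\int\Lambda_\gamma(m,g)\rho(d\gamma)$.
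\item[(ii)] For all $N\in\mathbb N$ and $K\in\mathbb N\cup\{\infty\}$, $|V^K_N-V^K_\infty|\le CN^{-1/2}\log(2N)$. In particular, for $\theta>0$,
\[
\lim_{N\to\infty}V_N=\inf_\rho\,\sup_m\,\inf_g\ \frac1\theta\int\Lambda_\gamma(m,g)\,\rho(d\gamma).
\]
\item[(iii)] For all $K\in\mathbb N$ and $N\in\mathbb N\cup\{\infty\}$, $0\le V^K_N-V_N\le CK^{-1/2}\log(2K)$.
\end{itemize}
\end{theorem}

To obtain few roles, we sample them from a nearly optimal $\rho$. The difficulty is that the adversary chooses its flow after seeing the sample, from a set that need not be compact. However, that flow is determined to accuracy $n^{-1/2}$ by $n$ trajectories, and these carry only $O(n)$ information about the remaining roles. We combine these estimates over dyadic $n$, in the spirit of \cite{AAV18}.

The Lipschitz condition is needed only for the rates, as the following result shows. Its proof is in Appendix \ref{app:p}.

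\begin{proposition}\label{p:1}
Let $\theta\ne0$, let $\U$ be compact, and let Assumption \ref{a:1}(i) hold. Replace $m^N_t$ by the empirical measure of the state--action pairs, and replace $m(Q)$ in \eqref{eq:Jinf} by the corresponding flow of laws. Suppose that $\beta$ and $c$ are bounded and Borel, and are weakly continuous in the measure, uniformly in $(t,x,u)$. Then the difference in Theorem \ref{t:1} tends to zero uniformly over profiles, and $V^K_N\to V^K_\infty$ for every $K\in\mathbb N\cup\{\infty\}$.
\end{proposition}

\section{Risk-Seeking and Mildly Risk-Averse Teams: Near Optimality of Symmetric Policies}

By Theorem \ref{t:2}, symmetric policies are asymptotically optimal exactly when $V^1_\infty=V_\infty$. We now give two sufficient conditions. The second uses the following assumption, which holds, for a suitable $B$, if the derivatives in $m$ are uniformly Lipschitz.

\begin{assumption}\label{a:2}
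For $f=\beta_t(x,u,\cdot)$ and $f=c_t(x,u,\cdot)$, all $(t,x,u)$ and all $m,m'\in\mathbb B$,
\[
\big|f(m)+f(m')-2f\big(\tfrac{m+m'}2\big)\big|\le B|m-m'|^2 .
\]
\end{assumption}

\begin{theorem}\label{t:3}
Let Assumption \ref{a:1} hold. There is $\theta_0=\theta_0(B,T)>0$ such that $V^1_\infty=V_\infty$, and $V^1_N-V_N\le C(B,T,\theta)N^{-1/2}$, in each of the following cases:
\begin{itemize}
\item[(i)] $\theta<0$;
\item[(ii)] $0<\theta\le\theta_0$ and Assumption \ref{a:2} holds.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:3}. In both cases each DM draws its role privately. When $\theta>0$, the adversary biases the draws, so the desired proportions are in general the wrong probabilities to use. We show that for small $\theta$ the proportions after this bias are uniquely determined. The team can then choose its probabilities so that the biased proportions are the desired ones.

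\section{Risk-Averse Teams with Additive Controls: The Exact Worst-Case Loss of Symmetric Policies}

The threshold $\theta_0$ depends on the size of the coefficients. We now fix $\theta>0$ and ask:
\begin{itemize}
\item[\bf Q3)] \emph{For which action costs are symmetric policies asymptotically optimal whatever the interaction is, and how much can they lose otherwise?}
\item[\bf Q4)] \emph{Does a small number of roles always remove most of this loss?}
\end{itemize}

\begin{assumption}\label{a:3}
The set $\U\subset\R^d$ is compact and convex, $L:\U\to\R$ is continuous and convex, and $\sigma$ is the identity. The statistic $\varphi$ does not depend on $u$. For $t<T$,
\[
b_t(x,u,m)=u+b^\circ_t(x,m),\qquad c_t(x,u,m)=L(u)+c^\circ_t(x,m).
\]
\end{assumption}

Given $(\U,L,T,\theta)$, let $\mathfrak T$ be the class of all teams that satisfy Assumptions \ref{a:1} and \ref{a:3}, with arbitrary $B,\mu_0,\mathbb H,\varphi,b^\circ,c^\circ$ and $c_T$. Put $\psi(u):=L(u)-|u|^2/(2\theta)$. For a finitely supported probability measure $p$ on $\U$ with mean $\bar u$, define
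\begin{equation}\label{eq:Delta}
\Delta(p):=\psi(\bar u)-\int\psi\,dp,\qquad \Delta:=\sup_p\Delta(p).
\end{equation}
The two theorems of this section are proved in Appendix \ref{app:4}.

\begin{theorem}\label{t:4}
Let $\theta>0$, and let $\U$ and $L$ be as in Assumption \ref{a:3}.
\begin{itemize}
\item[(i)] For every team in $\mathfrak T$ and every $N$, $V^1_N-V_N\le T\Delta$.
\item[(ii)] This bound is exact in the mean-field limit:
\[
\sup_{\mathfrak T}\ \lim_{N\to\infty}\big(V^1_N-V_N\big)=T\Delta .
\]
The supremum is approached by teams with $X^i_0=0$ and $b^\circ=c^\circ=0$, whose terminal cost is a smooth convex function of finitely many averages. In these teams, at most $d+1$ constant actions achieve the gain over symmetric policies.
\item[(iii)] The following are equivalent: (a) $V^1_\infty=V_\infty$ for every team in $\mathfrak T$; (b) $V^1_N=V_N$ for every team in $\mathfrak T$ and every $N$; (c) $\psi$ is convex on $\U$.
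\end{itemize}
\end{theorem}

Part (i) averages the policies, as is done for convex teams in \cite[Theorem 2]{SSY24}, but after the change of measure \eqref{eq:gir}. The likelihood contributes the concave term $-|u|^2/2$ to the exponent, and this term competes with $\theta L$.

The mechanism behind part (ii) is visible when $\U=[-1,1]$ and $L=0$. Let $\mathsf n$ be the $\mathcal N(0,T)$ density. Suppose that half of the DMs use $u=1$ and the other half use $u=-1$. The joint density of the terminal states at $(x,\dots,x)$ is then $(e^{-T/2}\mathsf n(x))^N$ for every $x$. Under any symmetric policy it is at least $\mathsf n(x)^N$ for some $x$, because densities integrate to one. A cost that suitably penalizes the gathering of all DMs at one place therefore separates the two policies by $T/(2\theta)=T\Delta$.

\begin{remark}
Symmetry can be lost and then regained in one fixed team. Let $\U=[-1,1]$ and $L(u)=u^2/2$, so that $\Delta=\frac12(\theta^{-1}-1)_+$. Part (ii) gives a team that satisfies Assumptions \ref{a:1}--\ref{a:3} and has $V^1_\infty>V_\infty$ at $\theta=1/2$. For the same team, $V^1_\infty=V_\infty$ for small $\theta>0$ by Theorem \ref{t:3}, and for $\theta\ge1$ by part (i).
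\end{remark}

The answer to Q4 is negative in high dimension.

\begin{theorem}\label{t:5}
Let $\theta>0$, $\U=[-1,1]^d$ and $L(u)=r|u|^2/2$ with $0\le r<1/\theta$, so that $\Delta=\frac d2(\theta^{-1}-r)$. If $K\ge2$ and $\log K\le d\min\{T,1/(4T)\}$, then
\[
T\Delta-\frac2\theta\sqrt{dT\log K}\ \le\ \sup_{\mathfrak T}\big(V^K_\infty-V_\infty\big)\ \le\ T\Delta .
\]
In particular, for fixed $(T,\theta,r)$, the supremum is $(1-o(1))T\Delta$ if $d\to\infty$ and $\log K=o(d)$.
\end{theorem}

This is consistent with Theorem \ref{t:2}(iii), because $B$ is not bounded over $\mathfrak T$.

\section{Conclusion}

For bounded coefficients that are Lipschitz in a Hilbert-space-valued average, we have identified the mean-field limit of decentralized teams under an exponential criterion, with a rate that is uniform over policies. The decision variable in the limit is a distribution of policies. One randomized policy suffices for risk-seeking teams and for smooth, mildly risk-averse ones. For risk-averse teams with additive controls and interaction through states, we have computed the worst-case loss of symmetry exactly. We have not determined whether the logarithms in Theorem \ref{t:2} are necessary, and we have not treated common noise or the exact loss for state-dependent action costs.

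\appendix

\section{Entropy Estimates}

Unless stated otherwise, $C$ denotes a constant that depends only on $(B,T,\theta)$ and may change between lines. For $\R^d$-valued processes, $\|\cdot\|$ is the $L^2(dt)$ norm. We use the Gibbs variational formula \cite{DE97}: for bounded measurable $f$,
\begin{equation}\label{eq:gibbs}
\log\E^Pe^f=\max_Q\big\{\E^Qf-H(Q|P)\big\}.
\end{equation}
The maximizer satisfies $H(Q|P)\le2\sup|f|$.

For a bounded progressively measurable process $\beta=(\beta^1,\dots,\beta^n)$ on $\Omega^n$, let $P^\beta$ have the density \eqref{eq:gir} with respect to $R^{\otimes n}$. Let $H_t$ denote relative entropy on the $\sigma$-field at time $t$. By Assumption \ref{a:1}(i), the filtration is generated, up to null sets, by the initial data and the $Y^i$. The following classical result of F\"ollmer therefore applies; see \cite{Leo12}.

\begin{lemma}\label{l:fol}
If $H(Q|R^{\otimes n})<\infty$, there is a progressively measurable process $a$ such that $Y-\int a\,dt$ is a $Q$-Wiener process. For every $t$ and every bounded $\beta$,
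\[
H_t(Q|P^\beta)=H_0(Q|R^{\otimes n})+\frac12\E^Q\int_0^t|a_s-\beta_s|^2ds .
\]
\end{lemma}

Put $v=a-\beta$. Then $\sum_i\E^Q\|v^i\|^2\le2H(Q|P^\beta)$, and expanding the square gives
\begin{equation}\label{eq:e1}
H(Q|P^{\tilde\beta})\le H(Q|P^\beta)+\sum_i\E^Q\Big[\|v^i\|\,\|\beta^i-\tilde\beta^i\|+\tfrac12\|\beta^i-\tilde\beta^i\|^2\Big].
\end{equation}
If all $|\beta^i|$ and $|\tilde\beta^i|$ are at most $B$, it follows that
\begin{equation}\label{eq:e2}
H(Q|P^{\tilde\beta})\le2H(Q|P^\beta)+Cn .
\end{equation}
Since flows are bounded, \eqref{eq:e1} also gives, for one DM,
\begin{equation}\label{eq:e3}
H(Q|P^{\gamma,m'})\le H(Q|P^{\gamma,m})+C\big(1+H(Q|P^{\gamma,m})\big)^{1/2}\|m-m'\| .
\end{equation}
Finally, $S^\gamma$ is bounded by $C$ and is $C$-Lipschitz in $m$. The choice $Q_k=R$ shows that $|\theta J_\infty(\rho)|\le C$. Hence
\begin{equation}\label{eq:e4}
F_\rho(Q,m)\ge\theta J_\infty(\rho)-1\quad\Longrightarrow\quad
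\sum_k\lambda_k\big(H(Q_k|P^{\gamma^k,m})+H(Q_k|R)\big)\le C .
\end{equation}

\section{Proof of Theorem \ref{t:1}}\label{app:1}

Fix the profile and write $\Phi^i,S^i,P^{i,m}$ for the objects attached to $\gamma^i$. Let $P$ be the law of the team and let $\mathcal S=\sum_iS^i(\omega^i,m^N)$. Let $\rho=\frac1N\sum_i\delta_{\gamma^i}$, listed with $N$ atoms. We must show that
\[
\big|\log\E^Pe^{\theta\mathcal S}-N\theta J_\infty(\rho)\big|\le C\sqrt N .
\]

\emph{Step 1 (lower bound).} Take $Q$ with $F_\rho(Q,m)\ge\theta J_\infty(\rho)-1$, where $m=m(Q)$. Let $\mu=\bigotimes_iQ_i$. By independence, $\E^\mu\|m^N-m\|^2\le C/N$. Apply \eqref{eq:e1} with $P^\beta=\bigotimes_iP^{i,m}$ and $P^{\tilde\beta}=P$. By \eqref{eq:e4} and the Cauchy--Schwarz inequality,
\[
H(\mu|P)\le\sum_iH(Q_i|P^{i,m})+C\sqrt N .
\]
Also $|\E^\mu\mathcal S-\sum_i\E^{Q_i}S^i(\cdot,m)|\le C\sqrt N$. By \eqref{eq:gibbs}, $\log\E^Pe^{\theta\mathcal S}\ge NF_\rho(Q,m)-C\sqrt N$. Now take the supremum over $Q$.

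\emph{Step 2 (a sequential system in random order).} From here on, let $\mu$ be the maximizer in \eqref{eq:gibbs} for $f=\theta\mathcal S$. Using \eqref{eq:e2},
\begin{equation}\label{eq:mu}
\log\E^Pe^{\theta\mathcal S}=\theta\E^\mu\mathcal S-H(\mu|P),\qquad H(\mu|P)+H(\mu|R^{\otimes N})\le CN .
\end{equation}
Let $\pi=(i_1,\dots,i_N)$ be a uniformly random ordering of the DMs, independent of $\omega^{1:N}\sim\mu$. We write $\mathbf E$ for the expectation over both. Put
\[
\hat m^1:=0,\qquad\hat m^n:=\frac1{n-1}\sum_{k<n}\Phi^{i_k}(\omega^{i_k})\quad(n\ge2).
\]
For fixed trajectories, $\hat m^n$ is the mean of a sample without replacement from bounded vectors of $\mathcal H$ whose mean is $m^N$. Therefore
\begin{equation}\label{eq:samp}
\mathbf E\|\hat m^n-m^N\|^2\le C/n .
\end{equation}
Let $P^\pi$ be the law \eqref{eq:gir} in which DM$^{i_n}$ has $\hat m^n_t$ in place of $m^N_t$. These drifts are still progressively measurable. Let $v$ be the additional drift of $\mu$ relative to $P$, which does not depend on $\pi$. Since $i_n$ is uniform,
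\[
\mathbf E\|v^{i_n}\|^2=\frac1N\sum_i\E^\mu\|v^i\|^2\le C .
\]
By \eqref{eq:e1}, \eqref{eq:samp} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:seq}
\mathbf E\,H(\mu|P^\pi)\le H(\mu|P)+C\sum_{n=1}^Nn^{-1/2}\le H(\mu|P)+C\sqrt N .
\end{equation}

\emph{Step 3 (chain rule).} Fix $\pi$. The $n$th factor of $dP^\pi/dR^{\otimes N}$ depends only on $\omega^{i_1},\dots,\omega^{i_n}$. Given the first $n-1$ of these, it equals $dP^{i_n,\hat m^n}/dR$. So $P^{i_n,\hat m^n}$ is the $P^\pi$-conditional law of $\omega^{i_n}$ given the entire trajectories of its predecessors. Let $Q_n$ be the corresponding conditional law under $\mu$, and put $h_n:=H(Q_n|P^{i_n,\hat m^n})$. The chain rule gives
\begin{equation}\label{eq:chain}
\mathbf E\,H(\mu|P^\pi)=\sum_n\mathbf E\,h_n .
\end{equation}
We also need a bound on each term. Let $e_n:=\mathbf E\,H(Q_n|R)$. By the chain rule and \eqref{eq:mu}, $\sum_ne_n\le CN$. By convexity, dropping $\omega^{i_1}$ from the conditioning in $Q_{n+1}$ can only decrease the expected entropy. Since $(i_2,\dots,i_{n+1})$ has the law of $(i_1,\dots,i_n)$, we get $e_{n+1}\ge e_n$. Hence $e_n\le CN/(N-n+1)$, and by \eqref{eq:e2},
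\begin{equation}\label{eq:hn}
1+\mathbf E\,h_n\le\frac{CN}{N-n+1}.
\end{equation}

\emph{Step 4 (restoring consistency).} Put $\bar m:=\frac1N\sum_n\E^{Q_n}\Phi^{i_n}$. For fixed $\pi$, $N(m^N-\bar m)$ is a sum of $N$ bounded martingale differences in $\mathcal H$. So $\mathbf E\|m^N-\bar m\|^2\le C/N$, and \eqref{eq:samp} gives $\mathbf E\|\hat m^n-\bar m\|^2\le C/n$. We apply \eqref{eq:e3} for each realization, and then use \eqref{eq:hn}:
\[
\sum_n\mathbf E\,H(Q_n|P^{i_n,\bar m})\le\sum_n\mathbf E\,h_n+C\sqrt N\sum_{n=1}^N\frac1{\sqrt{n(N-n+1)}}
\le H(\mu|P)+C\sqrt N .
\]
The last inequality uses \eqref{eq:seq}, \eqref{eq:chain} and the fact that the last sum is bounded uniformly in $N$.

The flow $\hat m^n$ is determined by the predecessors, so
\[
\mathbf E\,S^{i_n}(\omega^{i_n},\hat m^n)=\mathbf E\,\E^{Q_n}S^{i_n}(\cdot,\hat m^n).
\]
Replacing $\hat m^n$ by $m^N$ on the left, and by $\bar m$ on the right, costs at most $C/\sqrt n$. Summing over $n$ and using \eqref{eq:mu},
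\[
\log\E^Pe^{\theta\mathcal S}\le\mathbf E\sum_n\Big(\theta\,\E^{Q_n}S^{i_n}(\cdot,\bar m)-H(Q_n|P^{i_n,\bar m})\Big)+C\sqrt N .
\]
For each realization, assigning $Q_n$ to DM$^{i_n}$ gives a tuple $Q$ with $m(Q)=\bar m$. The sum is then $NF_\rho(Q,m(Q))$, which is at most $N\theta J_\infty(\rho)$. \qed

\section{Proof of Theorem \ref{t:2}}\label{app:2}

\emph{Part (i).} By \eqref{eq:gibbs}, for every $Q$ and $g$,
\begin{equation}\label{eq:weak}
F_\rho(Q,m(Q))\le\int\Lambda_\gamma(m(Q),g)\,\rho(d\gamma).
\end{equation}
Conversely, there is $A=A(B,T,\theta)$ such that
\[
F_\rho(Q,m)-A\|m(Q)-m\|\le\theta J_\infty(\rho)\qquad\text{for all $Q$ and $m$.}
\]
Indeed, this is clear if $F_\rho(Q,m)\le\theta J_\infty(\rho)$. Otherwise \eqref{eq:e4} and \eqref{eq:e3} give $F_\rho(Q,m(Q))\ge F_\rho(Q,m)-C\|m(Q)-m\|$.

Write $-A\|m(Q)-m\|=\min_{\|g\|\le A}\langle g,m(Q)-m\rangle$. For fixed $m$, the function $F_\rho(Q,m)+\langle g,m(Q)-m\rangle$ is concave on the convex set of tuples with finite entropy. It is affine and weakly continuous on the weakly compact ball $\{\|g\|\le A\}$. Fan's minimax theorem \cite{Fan53} allows us to exchange $\sup_Q$ and $\min_g$. By \eqref{eq:gibbs}, we obtain $\min_{\|g\|\le A}\int\Lambda_\gamma(m,g)\rho(d\gamma)\le\theta J_\infty(\rho)$. Together with \eqref{eq:weak}, this proves (i) and also
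\begin{equation}\label{eq:dual}
\theta J_\infty(\rho)=\sup_m\inf_{\|g\|\le A}\int\Lambda_\gamma(m,g)\,\rho(d\gamma).
\end{equation}
In the rest of this appendix, $g$ ranges over this ball. Pinsker's inequality and Lemma \ref{l:fol} give $\|P^{\gamma,m}-P^{\gamma,m'}\|_{\sf TV}\le C\|m-m'\|$. The exponent in $\Lambda_\gamma$ is bounded and Lipschitz in $m$, so
\begin{equation}\label{eq:Lam}
|\Lambda_\gamma(m,g)|\le C,\qquad|\Lambda_\gamma(m,g)-\Lambda_\gamma(m',g)|\le C\|m-m'\| .
\end{equation}
In particular, $J_\infty$ is Lipschitz in the weights of $\rho$.

Parts (ii) and (iii) rest on the following lemma. Put $r_K:=K^{-1/2}\log(2K)$.

\begin{lemma}\label{l:sample}
Let $\theta>0$, and let $\hat\rho$ be the empirical distribution of $K$ independent samples $\gamma^1,\dots,\gamma^K$ from $\rho$. Then $\E J_\infty(\hat\rho)\le J_\infty(\rho)+Cr_K$.
\end{lemma}

\begin{proof}
Put $\Lambda^\circ_k:=\Lambda_{\gamma^k}-\int\Lambda_\gamma\,\rho(d\gamma)$ and $Z(m):=\sup_g|\frac1K\sum_k\Lambda^\circ_k(m,g)|$.

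\emph{Step 1.} For a fixed flow $m$ and a fixed set $I\subset\{1,\dots,K\}$, we claim that
\begin{equation}\label{eq:rad}
\E\sup_g\Big|\sum_{k\in I}\Lambda^\circ_k(m,g)\Big|\le C\sqrt K .
\end{equation}
Let $\mathsf e(g):=(g^{\otimes n}/\sqrt{n!})_{n\ge0}\in\bigoplus_n\mathcal H^{\otimes n}$, so that $\langle\mathsf e(g),\mathsf e(g')\rangle=e^{\langle g,g'\rangle}$. Then
\[
\Lambda_\gamma(m,g)+\langle g,m\rangle=\log\langle\mathsf e(g),\mathsf a_\gamma\rangle,\qquad
\mathsf a_\gamma:=\E^{P^{\gamma,m}}\big[e^{\theta S^\gamma(\cdot,m)}\mathsf e(\Phi^\gamma)\big].
\]
Both vectors have norm at most $C$. Their inner product lies in $[1/C,C]$, where the logarithm is Lipschitz. The term $\langle g,m\rangle$ cancels in $\Lambda^\circ_k$. By symmetrization and the contraction principle \cite[Chapter 11]{BLM13}, the left side of \eqref{eq:rad} is at most $C\,\E\|\sum_{k\in I}\varepsilon_k\mathsf a_{\gamma^k}\|\le C\sqrt K$, where the $\varepsilon_k$ are independent signs.

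\emph{Step 2.} For each of the finitely many values of the sample, choose $Q=(Q_1,\dots,Q_K)$ with $F_{\hat\rho}(Q,m^*)\ge\theta J_\infty(\hat\rho)-1/K$, where $m^*=m(Q)$. By \eqref{eq:e4}, $\sum_kH(Q_k|R)\le CK$. By \eqref{eq:weak} and \eqref{eq:dual},
\[
\theta J_\infty(\hat\rho)\le\theta J_\infty(\rho)+Z(m^*)+1/K .
\]
It remains to show that $\E Z(m^*)\le Cr_K$.

Given the sample, draw $\omega^k\sim Q_k$ independently. Order the indices uniformly at random, independently of everything else. For $0\le l\le\ell:=\lfloor\log_2K\rfloor$, let $I_l$ consist of the first $2^l$ indices, and let $m_l$ be the average of $\Phi^{\gamma^k}(\omega^k)$ over $I_l$. Put $m_{-1}:=0$ and $d_l:=\|m_l-m_{l-1}\|$. Then $\E\|m_l-m^*\|^2\le C2^{-l}$, and so $\E d_l^2\le C2^{-l}$. Telescoping and \eqref{eq:Lam} give
\begin{gather}
Z(m^*)\le Z(0)+C\|m^*-m_\ell\|+\sum_{l=0}^\ell\Big(\frac{C2^ld_l}K+D_l\Big),\label{eq:tel}\\
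D_l:=\sup_g\Big|\frac1K\sum_{k\notin I_l}\big(\Lambda^\circ_k(m_l,g)-\Lambda^\circ_k(m_{l-1},g)\big)\Big|.\nonumber
\end{gather}
Every term in \eqref{eq:tel} other than the $D_l$ has expectation at most $C/\sqrt K$.

\emph{Step 3.} Consider the joint law of the sample, the ordering and $(\omega^k)_{k\in I_l}$. Compare it with the law under which these $\omega^k$ are drawn independently from $R$ instead. The relative entropy is $\E\sum_{k\in I_l}H(Q_k|R)\le C2^l$.

Under the comparison law, condition on the ordering and on $(\gamma^k,\omega^k)_{k\in I_l}$. This fixes $m_l$ and $m_{l-1}$, and the other $\gamma^k$ remain i.i.d.\ with law $\rho$. By \eqref{eq:rad}, $D_l$ has conditional mean at most $C_0/\sqrt K$. By \eqref{eq:Lam}, changing one $\gamma^k$ changes $D_l$ by at most $Cd_l/K$. Let $\xi_l:=(\sqrt KD_l-C_0)_+/d_l$, with $\xi_l=0$ if $d_l=0$. The bounded differences inequality \cite[Theorem 6.2]{BLM13} shows that $\exp(\xi_l^2/C)$ has expectation at most $2$ under the comparison law. By \eqref{eq:gibbs}, $\E\xi_l^2\le C2^l$ under the true law. Therefore
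\[
\E D_l\le\big(C_0+\E[d_l\xi_l]\big)/\sqrt K\le C/\sqrt K .
\]
Summing over $l$ in \eqref{eq:tel} proves the lemma.
\end{proof}

\emph{Parts (ii) and (iii).} Theorem \ref{t:1} gives $V^K_N\ge V^K_\infty-C/\sqrt N$. Let $\theta>0$. By Lemma \ref{l:sample} with $N$ samples and Theorem \ref{t:1}, every $\rho$ admits a profile that uses only atoms of $\rho$ and costs at most $J_\infty(\rho)+Cr_N$. This proves (ii). Lemma \ref{l:sample} with $K$ samples gives $V^K_\infty\le V_\infty+Cr_K$, which is (iii) for $N=\infty$. For finite $N>K$, combine this with (ii) and $r_N\le Cr_K$. For $N\le K$, $V^K_N=V_N$.

If $\theta<0$, then $V^1_\infty=V_\infty$ by Theorem \ref{t:3}(i), whose proof does not use parts (ii) or (iii). Theorem \ref{t:1} then puts every $V^K_N$ within $C/\sqrt N$ of $V_\infty$, and both claims follow. \qed

\section{Proof of Proposition \ref{p:1}}\label{app:p}

Here $C$ depends only on $d,T,\theta$ and the sup norms of $\beta$ and $c$. The bounds \eqref{eq:e4} and \eqref{eq:mu} use only these quantities. So, in \eqref{eq:Jinf} and in the Gibbs formula for $J_N$, we may restrict to laws whose entropy per DM relative to $R$ is at most $C$. By superadditivity and convexity of entropy, the averaged one-DM marginal $\bar Q$ of such a law satisfies $H(\bar Q|R)\le C$. These $\bar Q$ form a tight family.

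Given $\eta\in(0,1)$, choose $a_j$ such that $\bar Q(\sup_t|X_t|>a_j)\le\eta^22^{-j}/j$ for all such $\bar Q$ and all $j\ge1$. The set
\[
\mathcal K:=\{\nu\in\mathcal P(\R^d\times\U):\nu(|x|>a_j)\le1/j\text{ for all }j\}
\]
is compact. The flows of laws in \eqref{eq:Jinf} stay in $\mathcal K$. By Markov's inequality, the empirical measure at any given time lies outside $\mathcal K$ with probability at most $\eta^2$.

Let $(f_k)$ be continuous functions on $\R^d\times\U$, bounded by one, that separate probability measures. Put $\varphi=(2^{-k}f_k)_k\in\ell^2$. On $\mathcal K$, the coefficients are uniformly equicontinuous functions of $\nu(\varphi)$. Replace $c$, and each coordinate of $\beta$, denoted by $f$, by
\[
\inf_{\nu\in\mathcal K}\big\{f_t(x,u,\nu)+n|m-\nu(\varphi)|\big\},
\]
truncated at $\pm\sup|f|$. The new coefficients satisfy Assumption \ref{a:1}, and for large $n$ they are within $\eta$ of the old ones on $\mathcal K$. By \eqref{eq:e1} and the Cauchy--Schwarz inequality, the replacement changes $J_N$ and $J_\infty$ by at most $C\eta$, uniformly in $N$ and in the policies. Apply Theorems \ref{t:1} and \ref{t:2} to the new coefficients, let $N\to\infty$, and then let $\eta\to0$. \qed

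\section{Proof of Theorem \ref{t:3}}\label{app:3}

By Theorem \ref{t:1}, it suffices to prove $V^1_\infty\le V_\infty$. Fix policies $\gamma^1,\dots,\gamma^K$ and put $f(\lambda):=\theta J_\infty(\sum_k\lambda_k\delta_{\gamma^k})$ on the simplex.

For a probability vector $p$ with positive entries, define a policy $\gamma^p$ as follows. Split $[0,1]$ into intervals of lengths $p_k$. If the seed lies in the $k$th interval, rescale it and use $\gamma^k$. A law on $\Omega$ is then described by the probabilities $\lambda_k$ of the intervals and by the conditional laws $Q_k$. The chain rule gives
\begin{equation}\label{eq:mix}
\theta J_\infty(\delta_{\gamma^p})=\sup_\lambda\big\{f(\lambda)-H(\lambda|p)\big\}.
\end{equation}

\emph{Part (i).} Take $\lambda=p$ in \eqref{eq:mix} and divide by $\theta<0$. This gives $J_\infty(\delta_{\gamma^p})\le J_\infty(\sum_kp_k\delta_{\gamma^k})$.

\emph{Part (ii).} For a single policy $\gamma$, write
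\[
m(Q)=\E^Q\Phi^\gamma,\qquad I(Q):=H(Q|P^{\gamma,m(Q)}),\qquad\mathcal E(Q):=\E^QS^\gamma(\cdot,m(Q)).
\]

\begin{lemma}\label{l:conv}
Under Assumptions \ref{a:1} and \ref{a:2}, there are $\delta,\kappa,C>0$, depending only on $(B,T)$, with the following property. Let $I(Q_+),I(Q_-)\le\delta$ and put $\bar Q=(Q_++Q_-)/2$. Write $dQ_\pm/d\bar Q=1\pm z_t$ on $\mathcal F_t$, and let $D^2=\E^{\bar Q}z_T^2$. Then
\[
I(\bar Q)\le\frac{I(Q_+)+I(Q_-)}2-\kappa D^2,\qquad
\Big|\mathcal E(\bar Q)-\frac{\mathcal E(Q_+)+\mathcal E(Q_-)}2\Big|\le CD^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathsf s$ be a uniform sign and draw $\omega$ from $Q_{\mathsf s}$. Then $z_t=\E[\mathsf s|\mathcal F_t]$, and $D_t^2:=\E z_t^2\le D^2$. Put $m^\pm=m(Q_\pm)$ and $\bar m=(m^++m^-)/2=m(\bar Q)$. We have
\begin{equation}\label{eq:dm}
|m^+_t-m^-_t|=2\big|\E[z_t\varphi_t(X_t,\gamma_t)]\big|\le2BD_t .
\end{equation}
With $S^\pm=S^\gamma(\cdot,m^\pm)$, the difference in the second claim is the absolute value of
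\[
\E\big[\tfrac12(S^++S^-)-S^\gamma(\cdot,\bar m)+\tfrac12z_T(S^+-S^-)\big].
\]
This is at most $CD^2$ by \eqref{eq:dm} and Assumptions \ref{a:1} and \ref{a:2}.

For the first claim, let $\beta^\pm$ and $\bar\beta$ be the drifts $\beta_t(X_t,\gamma_t,\cdot)$ at $m^\pm_t$ and $\bar m_t$. By Lemma \ref{l:fol}, $Y$ has a drift $a^\pm=\beta^\pm+v^\pm$ under $Q_\pm$. Its drift under $\bar Q$ is the projection
\[
\bar a_t=\E[a^{\mathsf s}_t|\mathcal F_t]=\bar\beta_t+\bar v_t+w_t,
\]
where
\[
\bar v_t=\E[v^{\mathsf s}_t|\mathcal F_t],\qquad w=\tfrac12(\beta^++\beta^-)-\bar\beta+\tfrac12z(\beta^+-\beta^-).
\]
As above, $\E\|w\|^2\le CD^4$. Also $\E\|\bar v\|^2\le2\delta$. Define
\[
j_t:=\tfrac12\sum_\pm H_t(Q_\pm|\bar Q)=\tfrac12\sum_\pm H_t(Q_\pm|R)-H_t(\bar Q|R),\qquad
G:=j_0+\tfrac12\E\|v^{\mathsf s}-\bar v\|^2 .
\]
Lemma \ref{l:fol} gives
\[
\frac{I(Q_+)+I(Q_-)}2=H_0(\bar Q|R)+\tfrac12\E\|\bar v\|^2+G,\qquad
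I(\bar Q)=H_0(\bar Q|R)+\tfrac12\E\|\bar v+w\|^2 .
\]
Hence $G\le\delta$ and
\begin{equation}\label{eq:mid}
I(\bar Q)\le\frac{I(Q_+)+I(Q_-)}2-G+C\big(\sqrt\delta\,D^2+D^4\big).
\end{equation}
Pinsker's inequality for the conditional law of $\mathsf s$ gives $j_t\ge D_t^2/2$. By Lemma \ref{l:fol} and \eqref{eq:dm},
\[
j_t=j_0+\frac12\E\int_0^t|a^{\mathsf s}_r-\bar a_r|^2dr\le2G+C\int_0^tD_r^2\,dr .
\]
Gr\"onwall's lemma yields $D^2\le C_1G\le C_1\delta$. For small $\delta$, \eqref{eq:mid} now gives the claim with $\kappa=1/(2C_1)$.
\end{proof}

Theorem \ref{t:1} with $c=0$ shows that $\inf I=0$. Since $|\mathcal E|\le B(T+1)$, every $\varepsilon$-maximizer of $\theta\mathcal E-I$ satisfies $I\le2\theta B(T+1)+\varepsilon$. With the constants of Lemma \ref{l:conv}, choose $\theta_0$ such that $2\theta_0B(T+1)\le\delta/2$ and $\theta_0C\le\kappa/2$. Let $\theta\le\theta_0$ and $\varepsilon\le\delta/2$. Comparing two $\varepsilon$-maximizers with their midpoint gives $\kappa D^2/2\le\varepsilon$. Their total variation distance is therefore $O(\sqrt\varepsilon)$.

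Apply this to $\gamma=\gamma^p$. The supremum in \eqref{eq:mix} is attained, because $f$ is continuous by \eqref{eq:dual} and \eqref{eq:Lam}. Each maximizer $\lambda$ is the vector of interval probabilities of an $\varepsilon$-maximizer, for every $\varepsilon>0$. So the maximizer in \eqref{eq:mix} is unique, for every $p$.

For $y\in\R^K$, define
\[
\Psi(y):=\max_\lambda\Big\{f(\lambda)-\sum_k\lambda_k\log\lambda_k+y\cdot\lambda\Big\}.
\]
The maximizer $\lambda(y)$ is that of \eqref{eq:mix} with $p_k\propto e^{y_k}$, so it is unique. By Danskin's theorem, $\Psi$ is differentiable and $\nabla\Psi(y)=\lambda(y)$.

Let $\lambda^0$ be a probability vector with positive entries. The function $\Psi(y)-y\cdot\lambda^0$ is unchanged when a constant is added to all $y_k$. It is at least $\max_ky_k-y\cdot\lambda^0-\sup|f|$. It therefore has a minimizer $y$, and there $\lambda(y)=\lambda^0$. For the corresponding $p$,
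\[
\theta J_\infty(\delta_{\gamma^p})=f(\lambda^0)-H(\lambda^0|p)\le\theta J_\infty\Big(\sum_k\lambda^0_k\delta_{\gamma^k}\Big).
\]
The policies and $\lambda^0$ were arbitrary, so $V^1_\infty\le V_\infty$. \qed

\section{Proofs of Theorems \ref{t:4} and \ref{t:5}}\label{app:4}

\emph{Theorem \ref{t:4}(i).} Under Assumption \ref{a:3}, $m^N$ is a function on $\Omega^N$ that does not depend on the policies. By \eqref{eq:gir}, $e^{\theta NJ_N(\gamma^{1:N})}=\E^{R^{\otimes N}}e^{\mathcal A(\gamma^{1:N})}$, where
\[
\mathcal A(\gamma^{1:N})=\mathcal A_0+\sum_i\int_0^T\gamma^i_t(\omega^i)\cdot\big(dX^i_t-b^\circ_t(X^i_t,m^N_t)dt\big)
+\theta\sum_i\int_0^T\psi(\gamma^i_t(\omega^i))\,dt
\]
and $\mathcal A_0$ does not depend on the policies. Let $\bar\gamma=\frac1N\sum_k\gamma^k$, which is a policy because $\U$ is convex. Let $\mathcal A_1,\dots,\mathcal A_N$ be the exponents of the $N$ cyclic shifts of the profile. Since $\psi(\bar\gamma)\le\frac1N\sum_k\psi(\gamma^k)+\Delta$ pointwise,
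\[
\mathcal A(\bar\gamma,\dots,\bar\gamma)\le\frac1N\sum_k\mathcal A_k+\theta NT\Delta .
\]
All the shifts have the same cost, by exchangeability. H\"older's inequality gives $J_N(\bar\gamma,\dots,\bar\gamma)\le J_N(\gamma^{1:N})+T\Delta$. \qed

\medskip
Both lower bounds follow from the next lemma. We identify a finitely supported probability measure $p$ on $\U$ with a role distribution on constant policies.

\begin{lemma}\label{l:low}
Suppose that the mean $\bar u$ of $p$ lies in the relative interior of $\U$, and put $M(y):=\int e^{(u-\bar u)\cdot y}p(du)$. For every $K\in\mathbb N$, $\alpha\in(0,1]$ and $\varepsilon>0$, there is a team of the form described in Theorem \ref{t:4}(ii) such that
\[
\theta\big(V^K_\infty-J_\infty(p)\big)\ge\Theta-\varepsilon,\qquad
\Theta:=\theta T\Delta(p)-\frac{\log K}\alpha-\log\E\big[M(\alpha W_T)^{1/\alpha}\big].
\]
\end{lemma}

\begin{proof}
Take $X_0=0$ and $b^\circ=c^\circ=0$. The law $P^\gamma$ of a DM then does not depend on the flow.

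\emph{Step 1 (a constraint on all policies).} Define a finite measure $\nu_\gamma$ on $\R^d$ by
\[
\nu_\gamma(h):=\E^{P^\gamma}\Big[\exp\Big(\theta\int_0^TL(\gamma_t)dt\Big)h(X_T)\Big].
\]
Let $\nu:=\nu_{\bar u}$, a multiple of $\mathcal N(T\bar u,TI)$. By Girsanov's theorem and the boundedness of $\U$ and $L$, $\nu_\gamma=f_\gamma\nu$ with $\|f_\gamma\|_{L^2(\nu)}\le C_2$, where $C_2$ does not depend on $\gamma$.

Let $q$ be a subgradient of $L$ at $\bar u$, and let $h_0(x)=e^{-\theta q\cdot x}$. We have $X_T=\int_0^T\gamma_t\,dt+W_T$ and $L(u)-q\cdot u\ge L(\bar u)-q\cdot\bar u$. Therefore $\nu_\gamma(h_0)\ge\nu(h_0)$. Let $\tilde\nu=h_0\nu/\nu(h_0)$. Every $f_\gamma$ thus belongs to
\[
\mathcal D:=\big\{f\ge0:\ \|f\|_{L^2(\nu)}\le C_2,\ \tilde\nu(f)\ge1\big\},
\]
which is weakly compact in $L^2(\nu)$.

Under $\tilde\nu$, the variable $y(x):=x-T\bar u+\theta Tq$ has the law of $W_T$. For a constant policy $u$, a direct computation gives
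\begin{equation}\label{eq:fu}
f_u(x)=e^{(u-\bar u)\cdot y(x)+A_u},\qquad
A_u=\theta T\big(L(u)-L(\bar u)-q\cdot(u-\bar u)\big)-\tfrac T2|u-\bar u|^2 .
\end{equation}
Note that $\int A_u\,p(du)=-\theta T\Delta(p)$.

\emph{Step 2 (a penalty against $K$ given roles).} For bounded $g:\R^d\to\R$, put $\ell(g):=\int\log\nu(f_ue^g)\,p(du)$. We claim that for any $f_1,\dots,f_K\in\mathcal D$ there is a bounded smooth $g$ such that
\begin{equation}\label{eq:sep}
\min_k\log\nu(f_ke^g)-\ell(g)>\Theta-\varepsilon/2 .
\end{equation}
Put $\hat f_k=f_k/\tilde\nu(f_k)\le f_k$, and draw $x_k$ independently from $\hat f_k\tilde\nu$. Let
\[
\Xi:=\sum_kM(\alpha y(x_k))\,\hat f_k(x_k)^{-\alpha}.
\]
By H\"older's inequality,
\[
\E\,\Xi\le\sum_k\int M(\alpha y(x))\,\hat f_k(x)^{1-\alpha}\,\tilde\nu(dx)\le K\,\E\big[M(\alpha W_T)^{1/\alpha}\big]^\alpha .
\]
Fix a realization in which $\Xi$ satisfies this bound and each $x_k$ is a Lebesgue point of $f_k$ with $f_k(x_k)>0$. We use \eqref{eq:fu}, the inequality $(\sum_ka_k)^\alpha\le\sum_ka_k^\alpha$ for $a_k\geq0$, and Jensen's inequality to obtain
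\begin{equation}\label{eq:pts}
\int\log\Big(\sum_k\frac{f_u(x_k)}{\hat f_k(x_k)}\Big)p(du)\le-\theta T\Delta(p)+\frac1\alpha\log\Xi\le-\Theta .
\end{equation}
Let $\chi_{k,\eta}$ be a standard smooth bump of radius $\eta$ at $x_k$, normalized by $\nu(\chi_{k,\eta})=1$. Define $g_\eta$ by
\[
e^{g_\eta}=\eta+\sum_k\chi_{k,\eta}/\hat f_k(x_k).
\]
As $\eta\to0$, $\ell(g_\eta)$ converges to the left side of \eqref{eq:pts}. Also $\liminf\nu(f_ke^{g_\eta})\ge f_k(x_k)/\hat f_k(x_k)\ge1$ for each $k$. This proves \eqref{eq:sep}.

\emph{Step 3 (one cost against all choices of $K$ roles).} For fixed $g$, condition \eqref{eq:sep} defines a weakly open subset of $\mathcal D^K$. By compactness, there are $g_1,\dots,g_n$ such that every element of $\mathcal D^K$ satisfies \eqref{eq:sep} for some $g_j$. Take
\[
\mathbb H=\R^n,\qquad\varphi=(g_1,\dots,g_n),\qquad c_T(m)=\theta^{-1}\max_j\{m_j-\ell(g_j)\}.
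\]
In \eqref{eq:Jinf}, exchange $\max_j$ with $\sup_Q$ and apply \eqref{eq:gibbs} to each role. This gives
\[
\theta J_\infty(\rho)=\max_j\Big\{\int\log\nu(f_\gamma e^{g_j})\,\rho(d\gamma)-\ell(g_j)\Big\}.
\]
The right side is zero for $\rho=p$. By \eqref{eq:sep}, it exceeds $\Theta-\varepsilon/2$ for every $\rho$ with at most $K$ atoms.

Finally, replace the maximum in $c_T$ by the smooth convex function $s^{-1}\log\sum_je^{s(m_j-\ell(g_j))}$. This increases $\theta J_\infty$ by an amount between $0$ and $s^{-1}\log n$, which is at most $\varepsilon/2$ for large $s$.
\end{proof}

\emph{Theorem \ref{t:4}(ii) and (iii).} By Theorem \ref{t:2}, $V^1_N-V_N\to V^1_\infty-V_\infty$, and part (i) bounds this limit by $T\Delta$.

For a given finite support and mean, maximizing $\Delta(p)$ is a linear program with $d+1$ equality constraints. So $d+1$ atoms suffice in \eqref{eq:Delta}. Contracting these atoms slightly toward a relative interior point of $\U$, we obtain $p$ with its mean in the relative interior and with $\Delta(p)$ arbitrarily close to $\Delta$.

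Apply Lemma \ref{l:low} with $K=1$. Since $u-\bar u$ has mean zero under $p$, $M(\alpha y)^{1/\alpha}\to1$ as $\alpha\to0$. Moreover $M(\alpha y)^{1/\alpha}\le e^{\operatorname{diam}(\U)|y|}$. By dominated convergence, $\Theta\to\theta T\Delta(p)$. As $V_\infty\le J_\infty(p)$, this proves (ii).

For (iii), note that $\Delta=0$ if and only if $\psi$ is convex. Then (c) implies (b) by (i), (b) implies (a) by Theorem \ref{t:2}, and (a) implies (c) by (ii). \qed

\medskip
\emph{Theorem \ref{t:5}.} The upper bound follows from $V^K_\infty\le V^1_\infty$ and Theorem \ref{t:4}. Here
\[
\Delta(p)=\tfrac12(\theta^{-1}-r)\int|u-\bar u|^2p(du),
\]
which is maximal when $p$ is uniform on $\{-1,1\}^d$. For this $p$, $\bar u=0$ and $M(y)=\prod_i\cosh y_i\le e^{|y|^2/2}$. If $\alpha T\le1/2$, then
\[
\log\E\big[M(\alpha W_T)^{1/\alpha}\big]\le-\frac d2\log(1-\alpha T)\le\alpha dT .
\]
Take $\alpha=\sqrt{\log K/(dT)}$. The hypothesis on $K$ gives $\alpha\le1$ and $\alpha T\le1/2$. Then $\Theta\ge\theta T\Delta-2\sqrt{dT\log K}$, and Lemma \ref{l:low} completes the proof. \qed

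\end{document}
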